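\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nys}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Nystr\"om Error Under Diagonal Dominance:\\
Sharp Constants and Selection in Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K=(L+\gamma I)^{-1}$, where $L$ is an $n\times n$ symmetric diagonally
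dominant (SDD) matrix and $\gamma>0$. The nuclear-norm Nystr\"om error of $K$
need not have diminishing returns. We determine how badly the property can fail
and what replaces it. The gain from any $s$ columns is at most the sum of the
gains from $s$ pairs among them. Selecting two columns at a time therefore
captures a fraction $1-e^{-1/2}$ of the optimal gain, whatever the dimension,
shift, or dominance margin. For single columns, we find the best constants in
every dimension: a marginal gain can grow by the factor $(n+2)^2/(8n)$, and the
worst submodularity ratio is $4\sqrt{2n}/(\sqrt n+\sqrt2)^2$. We also obtain the
exact ratio under any prescribed margin. Finally, ordinary greedy selection of
$k\geq2$ columns has worst-case gain ratio of order exactly $(k/n)^{1/4}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

For a positive definite $K\in\R^{n\times n}$ and $S\subseteq[n]$, the Nystr\"om
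approximation on the columns $S$ and its nuclear-norm error are
\[
  \Nys_S(K)=K_{:,S}K_{S,S}^{-1}K_{S,:},\qquad
  \E(S)=\|K-\Nys_S(K)\|_*,
\]
with $\Nys_\emptyset(K)=0$. Our matrices are the shifted inverses
\begin{equation}
  K=M^{-1},\qquad M=L+\gamma I,\qquad \gamma>0,
  \label{eq:MK}
\end{equation}
in which $L$ is symmetric diagonally dominant (SDD), that is,
$L_{ii}\geq\sum_{j\neq i}|L_{ij}|$ for all $i$. The \emph{gain} from adding $S$
to a base set $A$ is
\[
  \G(S\mid A)=\E(A)-\E(A\cup S).
\]
We write $\G(S)=\G(S\mid\emptyset)$, omit braces around single indices, and put
$\OPT_k=\max_{|S|\leq k}\G(S)$. The error has \emph{diminishing returns} if
\begin{equation}
  \G(i\mid A)\geq\G(i\mid A\cup\{j\})
  \qquad\text{for all $A$ and all distinct }i,j\notin A.
  \label{eq:dr}
\end{equation}
An equivalent condition is $\G(S\mid A)\leq\sum_{i\in S}\G(i\mid A)$ for all
disjoint $A$ and $S$. The infimum of $\sum_{i\in S}\G(i\mid A)/\G(S\mid A)$ is the
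\emph{submodularity ratio} \cite{DK}. When \eqref{eq:dr} holds, the greedy rule,
which repeatedly adds a column of largest gain, reaches $(1-1/e)\OPT_k$ in $k$
steps \cite{NWF}.

Problem~4.6 of \cite{Simons} asked whether diagonal dominance implies
\eqref{eq:dr}. Colbrook \cite[Theorem~1.1]{Colbrook} showed that it does not.
The inequality holds if $L$ has nonpositive off-diagonal entries (the SDDM
case), but it fails for SDD matrices of order three, and of order four if
$A\neq\emptyset$. These orders are minimal. His examples violate \eqref{eq:dr}
only slightly, and he left the quantitative behaviour open.

Our main result describes that behaviour for the whole SDD class.

\begin{theorem}[Diminishing returns for SDD matrices]
\label{thm:main}
Let $L\in\R^{n\times n}$ be SDD, let $\gamma>0$, and let $S,A\subseteq[n]$ be
disjoint. Put $m=n-|A|$.
\begin{enumerate}[label=\textup{(\alph*)}]
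\item We have
\begin{equation}
  \G(S\mid A)\leq\sum_{i\in S}\,\max_{j\in S}\G(\{i,j\}\mid A).
  \label{eq:main-pairs}
\end{equation}
For every $k$, a greedy rule that adds columns in pairs finds, in polynomial
time, at most $k$ columns with gain at least $(1-e^{-1/2})\OPT_k$.
\item If $m\geq2$ and $i,j\notin A$ are distinct, then
\begin{align}
  \G(i\mid A)&\geq\frac{8m}{(m+2)^2}\,\G(i\mid A\cup\{j\}),
  \label{eq:main-dr}\\
  \sum_{v\in S}\G(v\mid A)&\geq\frac{4\sqrt{2m}}{(\sqrt m+\sqrt2)^2}\,\G(S\mid A).
  \label{eq:main-ratio}
\end{align}
Both constants are best possible for all $n\geq m\geq2$, even among strictly SDD
matrices $L$.
\item For $2\leq k\leq n$, let $r(n,k)$ be the infimum of $\G(A_k)/\OPT_k$ over
all matrices \eqref{eq:MK} of order $n$ and all sets $A_k$ produced by $k$ steps
of the ordinary greedy rule. Then
\begin{equation}
  \frac14\Bigl(\frac kn\Bigr)^{1/4}\leq r(n,k)\leq10\Bigl(\frac kn\Bigr)^{1/4}.
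  \label{eq:main-greedy}
\end{equation}
\end{enumerate}
\end{theorem}

The constants in (b) equal one for $m=2$ and are smaller for $m\geq3$. Failure
is thus possible exactly when $n-|A|\geq3$, which gives both minimal orders of
\cite{Colbrook}. At $m=3$ the constants are $24/25$ and $20\sqrt6-48$. Part (c)
turns the greedy misselection in \cite{Colbrook} into an unbounded loss of gain
and identifies its order. Part (a) removes that loss.

The SDDM case goes back to Friedland and Gaubert \cite{FG} and to Mahalanabis and
\v{S}tefankovi\v{c} \cite{MS}; see also \cite{FL}. For a single target variance
in place of the trace, Kelner, Koehler, Meka, and Moitra \cite{KKMM} gave SDD
examples whose submodularity ratio tends to zero. Another counterexample to
\eqref{eq:dr} appears in \cite[Theorem~A.12]{Sra}.

The closest work is that of Jain, Seth, and Tomar \cite{JST}. They classify the
signed supports that force \eqref{eq:dr}. They also assume a relative margin,
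which in our notation reads
\begin{equation}
  \sum_{j\neq i}|M_{ij}|\leq\theta M_{ii},\qquad i\in[n],
  \label{eq:theta}
\end{equation}
with $\theta<1$, and prove that the submodularity ratio is at least $1-\theta$
\cite[Theorem~2.3]{JST}. This bound is optimal as $n\to\infty$, and it gives the
greedy factor $1-e^{-(1-\theta)}$. Both quantities vanish as $\theta\to1$, which
happens as $\gamma\to0$ whenever a nonzero row of $L$ is dominant with equality.
They also report an arbitrarily poor greedy outcome on a restricted list of
three measurements.

Theorem~\ref{thm:main} needs no margin, and every column is available for
selection. When a margin is present, Theorem~\ref{thm:ratio} replaces $1-\theta$
by the exact constant for each dimension, which is strictly larger. To our
knowledge, these results are new. Our two-index extremal examples adapt those of
\cite{KKMM,JST}, and other borrowed ideas are credited where they are used.

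Section~\ref{sec:reduction} expresses the gains within a set through two
matrices indexed by that set. Sections~\ref{sec:pairs}, \ref{sec:constants}, and
\ref{sec:greedy} prove parts (a), (b), and (c), respectively.
Section~\ref{sec:hardness} shows that, under the Small-Set Expansion Hypothesis,
the factor in (a) cannot efficiently be raised above $1/2$.

\section{The boundary reduction}
\label{sec:reduction}

We begin by removing the shift and the base set. Write $X[S]$ for a principal
submatrix, and call a symmetric matrix \emph{$\theta$-dominant} if it satisfies
\eqref{eq:theta}, where now $0<\theta\leq1$. The matrix $M$ in \eqref{eq:MK} is
strictly SDD. Conversely, if $M$ is strictly SDD and $\gamma$ is given, then
$cM-\gamma I$ is strictly SDD for large $c$, and replacing $M$ by $cM$ divides
all gains by $c$. We may therefore work with an arbitrary strictly SDD matrix
$M$, both in proofs and in examples.

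By block inversion, $K-\Nys_A(K)$ is $M[A^{\mathsf c}]^{-1}$ padded with zeros
\cite[Section~2]{Colbrook}. Hence $\G$ is increasing, and
\begin{equation}
  \G(R)=\tr\Nys_R(K)=\tr\bigl(K[R]^{-1}(K^2)[R]\bigr).
  \label{eq:gain}
\end{equation}
Moreover, $\G(\,\cdot\mid A)$ is the gain function of $M[A^{\mathsf c}]$, which
inherits strict dominance and $\theta$-dominance. It suffices to prove our
inequalities for $A=\emptyset$. An example acquires a base set of any size by a
direct sum with an identity matrix.

Fix a nonempty set $S$, put $T=S^{\mathsf c}$ and $N=|T|$, and define
\begin{equation}
  B=K[S],\qquad Q=B^{-1},\qquad H=K_{:,S}Q,\qquad W=H^{\T}H.
  \label{eq:BQHW}
\end{equation}
Then $Q$ is the Schur complement of $M[T]$ in $M$, and
\begin{equation}
  H_{S,:}=I,\qquad (MH)_{T,:}=0,\qquad (MH)_{S,:}=Q.
  \label{eq:harmonic}
\end{equation}
Denote the columns of $H$ by $h_i$ and its rows by $\eta_v^{\T}$. Since
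$K_{:,S}=HB$, we have $(K^2)[S]=BWB$. Formula \eqref{eq:gain} gives, for $i\in S$,
\begin{equation}
  \G(S)=\tr(BW),\qquad
  \G(i)=\frac{(BWB)_{ii}}{B_{ii}},\qquad
  \G(i\mid S\setminus\{i\})=\frac{W_{ii}}{Q_{ii}}.
  \label{eq:three-gains}
\end{equation}
The last identity holds because $Q-Qe_ie_i^{\T}Q/Q_{ii}$ is
$B[S\setminus\{i\}]^{-1}$ padded with zeros.

The following standard facts constrain $B$ and $W$.

\begin{lemma}[Maximum principle]
\label{lem:max}
Let $M$ be strictly SDD and $\theta$-dominant. Then $\|\eta_v\|_1\leq\theta$ for
$v\in T$, the matrix $Q$ is $\theta$-dominant, and $|K_{ij}|\leq\theta K_{ii}$ for
$i\neq j$.
\end{lemma}

\begin{proof}
Choose $\theta'\leq\theta$ with $\theta'<1$ such that $M$ is $\theta'$-dominant.
Let $\|y\|_\infty\leq1$ and $x=Hy$, and let $v$ maximise $|x_v|$ over $T$. The
equation $(Mx)_v=0$ gives $|x_v|\leq\theta'\max\{1,|x_v|\}$, so
$|x_v|\leq\theta$. This proves the first claim. Applied to $S=\{i\}$, it also
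proves the third.

For the second, fix $i\in S$, and take $y_i=\theta$ and
$y_j=-\operatorname{sign}Q_{ij}$ for $j\neq i$. Then $x=Hy$ has $x_i=\theta$ and
$\|x\|_\infty\leq1$, whence
\[
  \theta Q_{ii}-\sum_{j\neq i}|Q_{ij}|=(Qy)_i=(Mx)_i
  \geq\theta M_{ii}-\sum_{j\neq i}|M_{ij}|\geq0.\qedhere
\]
\end{proof}

In the other direction, $Q$ and a common row of $H$ can be prescribed
independently.

\begin{lemma}[Realisation]
\label{lem:realise}
Let $Q_0$ be positive definite, $\theta$-dominant, and indexed by $S$. Let
$\|h\|_1\leq\theta$ and $N\geq0$. There are strictly SDD, $\theta$-dominant
matrices of order $|S|+N$ along which $Q\to Q_0$ and $W\to I+Nhh^{\T}$.
\end{lemma}

\begin{proof}
For $0<\varepsilon<1$, put $h_\varepsilon=(1-\varepsilon)h$ and
\[
  M=\begin{bmatrix}
  Q_0+\varepsilon(N+1)I&-\varepsilon h_\varepsilon\one^{\T}\\
  -\varepsilon\one h_\varepsilon^{\T}&\varepsilon I_N
  \end{bmatrix}.
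\]
Every row satisfies \eqref{eq:theta} strictly. By \eqref{eq:harmonic},
$\eta_v=h_\varepsilon$ for $v\in T$, and
$Q=Q_0+\varepsilon(N+1)I-\varepsilon Nh_\varepsilon h_\varepsilon^{\T}$. Let
$\varepsilon\to0$.
\end{proof}

We shall also use the edge expansion of an SDD matrix $X$. For $u\neq v$, write
$X_{uv}=-\sigma_{uv}w_{uv}$ with $w_{uv}\geq0$ and
$\sigma_{uv}=\sigma_{vu}\in\{-1,1\}$. Put
$d_u=X_{uu}-\sum_{v\neq u}w_{uv}\geq0$. Then
\begin{equation}
  X=\sum_ud_ue_ue_u^{\T}+\sum_{u<v}w_{uv}b_{uv}b_{uv}^{\T},\qquad
  b_{uv}=e_u-\sigma_{uv}e_v.
  \label{eq:edges}
\end{equation}

\section{Diminishing returns in pairs}
\label{sec:pairs}

Each term of \eqref{eq:edges} involves at most two indices. Expanding the Schur
complement $Q$ in this way controls a joint gain by pair gains. The
normalisation in the proof is a signed, row-by-row form of Foster's identity for
electrical networks \cite{Foster}.

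\begin{theorem}[Pair inequality]
\label{thm:pairs}
Let $M$ be strictly SDD, and let $A$ and $S\neq\emptyset$ be disjoint. There are
numbers $\pi_{ij}\geq0$, $i,j\in S$, with $\sum_j\pi_{ij}=1$ for each $i$, such
that
\[
  \G(S\mid A)\leq\sum_{i,j\in S}\pi_{ij}\,\G(\{i,j\}\mid A).
\]
In particular, \eqref{eq:main-pairs} holds.
\end{theorem}

\begin{proof}
Take $A=\emptyset$ and put $Z=(K^2)[S]$. If $b$ is supported on $R\subseteq S$,
then
\begin{equation}
  b^{\T}Zb\leq\G(R)\,b^{\T}Bb,
  \label{eq:rayleigh}
\end{equation}
because $B[R]^{-1/2}Z[R]B[R]^{-1/2}$ is positive semidefinite with trace $\G(R)$.
By Lemma~\ref{lem:max}, we may apply \eqref{eq:edges} to $X=Q$. Define
\[
  \pi_{ii}=d_iB_{ii},\qquad
  \pi_{ij}=w_{ij}(B_{ii}-\sigma_{ij}B_{ij})\quad(j\neq i).
\]
These numbers are nonnegative since $|B_{ij}|\leq B_{ii}$. They satisfy
\[
  \sum_j\pi_{ij}=(QB)_{ii}=1,\qquad
  \pi_{ij}+\pi_{ji}=w_{ij}\,b_{ij}^{\T}Bb_{ij}\quad(j\neq i).
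\]
Using \eqref{eq:rayleigh} on each term, we obtain
\begin{align*}
  \G(S)=\tr(QZ)
  &=\sum_id_iZ_{ii}+\sum_{i<j}w_{ij}\,b_{ij}^{\T}Zb_{ij}\\
  &\leq\sum_i\pi_{ii}\G(i)+\sum_{i<j}(\pi_{ij}+\pi_{ji})\G(\{i,j\}).\qedhere
\end{align*}
\end{proof}

A \emph{pair step} adds a set of at most two unselected columns with the largest
gain. For an even budget $k$, \emph{pair greedy} makes $k/2$ pair steps from the
empty set. For odd $k$, it makes $(k-1)/2$ pair steps from each of the $n$
singletons and returns the best result. Each step evaluates $O(n^2)$ gains by
\eqref{eq:gain}, so the method runs in polynomial time.

\begin{corollary}[A uniform guarantee]
\label{cor:pair-greedy}
For every strictly SDD matrix, pair greedy has gain at least
$(1-e^{-1/2})\OPT_k$. Also, $t$ pair steps from the empty set give gain at least
$(1-e^{-t/k})\OPT_k$.
\end{corollary}

\begin{proof}
We follow the argument of \cite{NWF}. Let $S_*$ be optimal and let $A$ be the
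current set. Monotonicity gives $\G(S_*\setminus A\mid A)\geq\OPT_k-\G(A)$. By
\eqref{eq:main-pairs}, a pair step gains at least $(\OPT_k-\G(A))/k$. After $t$
steps the deficit is at most $(1-1/k)^t\OPT_k$. This proves the second claim,
and the first for even $k$.

For odd $k\geq3$, consider a run started at an element of $S_*$. Throughout that
run $|S_*\setminus A|\leq k-1$, so the final deficit is at most
$(1-1/(k-1))^{(k-1)/2}\OPT_k\leq e^{-1/2}\OPT_k$. For $k=1$ the method is exact.
\end{proof}

This proves Theorem~\ref{thm:main}(a). It also shows that $2k$ columns recover
the SDDM guarantee $(1-1/e)\OPT_k$. Greedy selection in batches has been analysed
for set functions of bounded supermodular width \cite{CTZ}. That analysis does
not apply here: in the next example, marginal gains keep increasing along
arbitrarily long chains.

\begin{proposition}[Sharpness of the pair inequality]
\label{prop:pairs-sharp}
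For each $s\geq3$ there are strictly SDD matrices, with a set $S$ of size $s$,
along which
\[
  \frac{\G(R)}{\G(S)}\longrightarrow\frac{r(s-2)}{s(2s-2-r)}
  \qquad\text{for every }R\subseteq S,\ |R|=r.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:realise} with $\theta=1$, $Q_0=(s-2)I+\one\one^{\T}$, and
$h=\one/s$, and then let $N\to\infty$. With $B=Q_0^{-1}$, formula \eqref{eq:gain}
gives $\G(R)/N\to(Bh)_R^{\T}B[R]^{-1}(Bh)_R$. The vector $Bh$ is constant, and
\[
  B[R]\one=\frac{2s-2-r}{(s-2)(2s-2)}\,\one.
\]
The limit is therefore a fixed positive multiple of $r/(2s-2-r)$. Divide by its
value at $r=s$.
\end{proof}

For $r=2$ the limit is $1/s$, so \eqref{eq:main-pairs} is asymptotically an
equality. For fixed $r$ and large $s$ it is about $r/(2s)$. Thus batches of any
fixed size can have the same gain per column as pairs.

\begin{remark}
The proof of Theorem~\ref{thm:pairs} used only that $Z\succeq0$. The theorem and
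its corollary therefore hold for weighted traces. In particular, they hold for
$DMD$ whenever $M$ is strictly SDD and $D$ is diagonal and invertible.
\end{remark}

\section{Exact constants in every dimension}
\label{sec:constants}

Although $W$ can have condition number $N+1$, a diagonal scaling roughly halves
it. Both constants in Theorem~\ref{thm:main}(b) come from this observation.

\begin{lemma}[Diagonal comparison]
\label{lem:diagonal}
Let $M$ be strictly SDD and $\theta$-dominant, and put
$\kappa=\sqrt{1+N\theta^2/2}$. There is a positive diagonal matrix $P$ with
$P\preceq W\preceq\kappa^2P$.
\end{lemma}

\begin{proof}
If $N=0$, then $W=I$. Otherwise, $W$ is the average of $I+N\eta_v\eta_v^{\T}$ over
$v\in T$, and the conclusion is preserved by averaging. By Lemma~\ref{lem:max},
it suffices to treat $W=I+\nu hh^{\T}$ with $\nu=N\theta^2$ and $\|h\|_1\leq1$.

If $\|h\|_\infty\leq1/2$, then $\|h\|_2^2\leq1/2$ and we take $P=I$. Otherwise,
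reorder so that the first entry of $h$ has modulus $x>1/2$. The remaining entries
have Euclidean norm $y\leq1-x<1/2$. Put
\[
  P_0=\diag(1+\nu x^2,\,1+\nu y^2,\ldots,1+\nu y^2).
\]
Every eigenvalue of $P_0^{-1/2}WP_0^{-1/2}$ is one of $1\pm t$ and
$1/(1+\nu y^2)$, where
\[
  t=\frac{\nu xy}{\sqrt{(1+\nu x^2)(1+\nu y^2)}}
  \leq\frac{\nu xy}{1+\nu xy}\leq\frac{\nu}{\nu+4}.
\]
All of these lie in $[4/(\nu+4),\,(2\nu+4)/(\nu+4)]$. The endpoints have ratio
$\kappa^2$, so we take $P=4P_0/(\nu+4)$.
\end{proof}

\begin{theorem}[Largest growth of a marginal gain]
\label{thm:marginal}
Let $M$ be strictly SDD, let $A$ and $S$ be disjoint, and put $N=n-|A|-|S|$. For
$i\in S$,
\[
  \G(i\mid A)\geq\frac{8(N+2)}{(N+4)^2}\,\G\bigl(i\mid A\cup(S\setminus\{i\})\bigr).
\]
The constant is best possible for every $N\geq0$, already when $|S|=2$.
\end{theorem}

\begin{proof}
We prove the bound and then construct extremal matrices. Take $A=\emptyset$. By
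Cauchy--Schwarz, $B_{ii}^2\leq(BWB)_{ii}(W^{-1})_{ii}$ and $B_{ii}Q_{ii}\geq1$.
Thus \eqref{eq:three-gains} gives
\[
  \G(i)\geq\frac{B_{ii}}{(W^{-1})_{ii}},\qquad
  \G(i\mid S\setminus\{i\})\leq B_{ii}W_{ii}.
\]
Kantorovich's inequality \cite[Section~7.4]{HJ} states that
$X_{ii}(X^{-1})_{ii}\leq(1+c)^2/(4c)$ whenever $I\preceq X\preceq cI$. The left
side is unchanged by diagonal congruence. Lemma~\ref{lem:diagonal} with
$\theta=1$ allows $X=P^{-1/2}WP^{-1/2}$ and $c=1+N/2$. Hence
$W_{ii}(W^{-1})_{ii}\leq(N+4)^2/(8(N+2))$, which proves the bound.

For sharpness, apply Lemma~\ref{lem:realise} with $\theta=1$ and
\[
  Q_0^{-1}=\begin{bmatrix}1&t\\t&\beta\end{bmatrix},\qquad
  t=\frac N{N+4},\qquad \beta\geq1,\qquad
  h=\frac12\begin{bmatrix}1\\-1\end{bmatrix}.
\]
The matrix $Q_0$ is positive definite and SDD. In the limit,
\[
  \G(1)=1+t^2+\frac N4(1-t)^2=\frac{2N+4}{N+4},\qquad
  \G(1\mid\{2\})=\frac{N+4}4\Bigl(1-\frac{t^2}\beta\Bigr).
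\]
Now let $\beta\to\infty$.
\end{proof}

Taking $S=\{i,j\}$ and $N=m-2$ gives \eqref{eq:main-dr}. For the submodularity
ratio we keep track of the margin as well. The following scalar inequality is
the main step.

\begin{lemma}[A moment inequality]
\label{lem:moment}
Let $\kappa>1$ and $0<\rho\leq\rho_*:=(\kappa-1)/(\kappa+1)$. Put
\[
  a=1-\rho,\quad b=1+\rho,\quad
  \Gamma=\frac{b^2+\kappa^2a^2}{b+\kappa^2a},\quad
  q(t)=t(t-\Gamma),\quad \psi=\min\{q,\kappa^2q\}.
\]
Let $\mu$ be a finitely supported probability measure on $(0,\infty)$ with mean
one. If $\rho<\rho_*$, assume also that $\mu$ is supported on $[a,\infty)$ and
that $\int t^{-1}\,d\mu\leq1/(ab)$. Then $\int\psi\,d\mu\geq0$.
\end{lemma}

\begin{proof}
We construct a minorant of $\psi$ with nonnegative integral. The condition
$\rho\leq\rho_*$ says that $\kappa a\geq b$. Hence
\[
  c:=\frac{ab-\Gamma}{2\rho^2}=\frac{\kappa^2a^2-b^2}{2\rho(b+\kappa^2a)}\geq0,
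\]
with equality when $\rho=\rho_*$. The function
\[
  \ell(t)=q(b)+q'(b)(t-b)-ca\,\frac{(t-b)^2}{t}
\]
is concave on $(0,\infty)$. It lies below the tangent to $q$ at $b$, so
$\ell\leq q$.

Next, $q(b)-\rho q'(b)=ab-\Gamma=2c\rho^2$, and the definition of $\Gamma$ gives
$\kappa^2q(a)=-q(b)$. Therefore
\[
  \ell(a)=q(b)-2\rho q'(b)-4c\rho^2=-q(b)=\kappa^2q(a).
\]
Since $\ell'(a)=2b-\Gamma+4c\rho/a$, substituting for $\Gamma$ and $c$ yields
\[
  \kappa^2q'(a)-\ell'(a)
  =\frac{(\kappa^2a^2-b^2)(\kappa^2-b/a)}{b+\kappa^2a}\geq0,
\]
again with equality when $\rho=\rho_*$. The convex function $\kappa^2q-\ell$ is
thus nonnegative on $[a,\infty)$, and on all of $(0,\infty)$ when $\rho=\rho_*$.
In either case $\psi\geq\ell$ on the support of $\mu$. Finally,
\[
  \int\ell\,d\mu=2c\rho^2-ca\Bigl(1-2b+b^2\!\int t^{-1}\,d\mu\Bigr)
  \geq2c\rho^2-c(a+b-2ab)=0.\qedhere
\]
\end{proof}

\begin{theorem}[Exact submodularity ratio]
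\label{thm:ratio}
Let $M$ be strictly SDD and $\theta$-dominant, where $0<\theta\leq1$. Let $A$ and
$S$ be disjoint, with $|S|\geq2$, and put
\[
  N=n-|A|-|S|,\qquad \kappa=\sqrt{1+\frac{N\theta^2}2},\qquad
  \rho=\min\Bigl\{\theta,\frac{\kappa-1}{\kappa+1}\Bigr\}.
\]
Then
\begin{equation}
  \sum_{i\in S}\G(i\mid A)\geq\Gamma\,\G(S\mid A),\qquad
  \Gamma=\frac{(1+\rho)^2+\kappa^2(1-\rho)^2}{(1+\rho)+\kappa^2(1-\rho)}.
  \label{eq:Gamma}
\end{equation}
The constant is best possible for every choice of $\theta$, $N$, $|S|$, and
$|A|$.
\end{theorem}

\begin{proof}
Take $A=\emptyset$. As in \cite{DK}, we pass to the correlation matrix
$C=D^{-1/2}BD^{-1/2}$, where $D$ is the diagonal part of $B$. Put
$W'=D^{1/2}WD^{1/2}$ and $P'=DP$, with $P$ from Lemma~\ref{lem:diagonal}. Then
$P'\preceq W'\preceq\kappa^2P'$, and \eqref{eq:three-gains} becomes
\[
  \G(S)=\tr(CW'),\qquad\sum_{i\in S}\G(i)=\tr(C^2W').
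\]
Let $(\lambda_l,u_l)$ be orthonormal eigenpairs of $C$, and let
$\mu_i=\sum_lu_l(i)^2\delta_{\lambda_l}$. This probability measure has mean
$C_{ii}=1$. With $q$ and $\psi$ as in Lemma~\ref{lem:moment},
\begin{align*}
  \sum_{i\in S}\G(i)-\Gamma\G(S)
  &=\sum_lq(\lambda_l)\,u_l^{\T}W'u_l\\
  &\geq\sum_l\psi(\lambda_l)\,u_l^{\T}P'u_l
  =\sum_{i\in S}P'_{ii}\int\psi\,d\mu_i.
\end{align*}
It remains to show that each integral is nonnegative. If $N=0$, this follows
from $\psi(t)=t(t-1)\geq t-1$. If $N>0$ and $\rho=\rho_*$, it follows from
Lemma~\ref{lem:moment}.

In the remaining case $\rho=\theta<\rho_*$, and we check the two extra hypotheses
of that lemma. These estimates parallel those in \cite[Section~3.4]{JST}. By
Lemma~\ref{lem:max},
\[
  1=Q_{ii}B_{ii}+\sum_{j\neq i}Q_{ij}B_{ji}\geq(1-\theta^2)Q_{ii}B_{ii},
\]
so $\int t^{-1}\,d\mu_i=Q_{ii}B_{ii}\leq1/(1-\theta^2)$. Also,
$(1+\theta)\diag(Q_{ii})-Q$ is SDD and hence positive semidefinite. Consequently
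$C^{-1}=D^{1/2}QD^{1/2}\preceq(1-\theta)^{-1}I$, and $\mu_i$ is supported on
$[1-\theta,\infty)$. This proves \eqref{eq:Gamma}.

For sharpness with $|S|=2$, apply Lemma~\ref{lem:realise} with
\[
  Q_0^{-1}=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix},\qquad
  h=\frac\theta2\begin{bmatrix}1\\-1\end{bmatrix}.
\]
In the limit, $B$ has eigenvalues $1+\rho$ and $1-\rho$ on $(1,1)^{\T}$ and
$(1,-1)^{\T}$, and $W$ has eigenvalues $1$ and $\kappa^2$ on the same vectors.
Thus $\tr(B^2W)/\tr(BW)=\Gamma$. For larger $S$, adjoin isolated indices whose
diagonal entries tend to infinity. Their gains tend to zero.
\end{proof}

When $\theta=1$, we have $\rho=\rho_*$ and $\Gamma=4\kappa/(1+\kappa)^2$. This
decreases in $\kappa$, and $\kappa^2\leq m/2$ with equality for $|S|=2$. Since
\eqref{eq:main-ratio} is trivial for $|S|\leq1$, Theorem~\ref{thm:main}(b)
follows. For $\theta<1$, the constant $\Gamma$ is a weighted mean of $1-\rho$ and
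$1+\rho$ with positive weights. It therefore exceeds $1-\theta$ for every $N$,
and it tends to $1-\theta$ as $N\to\infty$.

\section{Why greedy selection loses a fourth root}
\label{sec:greedy}

The submodularity ratio gives a greedy guarantee of order $n^{-1/2}$. Greedy does
better because it can also choose columns outside the optimal set. To exploit
this, we bound $\G(S)$ in terms of
\[
  g=\max_{v\in[n]}\G(v).
\]
In this section $w_{uv}$, $\sigma_{uv}$, and $d_u$ come from the expansion
\eqref{eq:edges} of $M$, and $\circ$ denotes the entrywise product. The first
lemma applies the classical cutoff argument behind Caccioppoli's inequality to
all columns of $H$ at once.

\begin{lemma}[Cutoff estimate]
\label{lem:cutoff}
Let $M$ be strictly SDD. For $i\in S$, let $\varphi_i\in\R^n$ satisfy
\[
  \varphi_i(i)=0,\qquad
  \sum_{u<v}w_{uv}\bigl(\varphi_i(u)-\varphi_i(v)\bigr)^2\leq1.
\]
The matrix $F$ with columns $f_i=\varphi_i\circ h_i$ then satisfies
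$\|F\|_F^2\leq3\sqrt{|S|}\,\|K\|_F$.
\end{lemma}

\begin{proof}
We bound first the trace and then the Frobenius norm of $U=F^{\T}MF$. Let $z$
vanish on $S$. Since $Mh_i$ vanishes on $T$, we have
$(\varphi_i\circ z)^{\T}Mh_i=0$. Subtracting this from $z^{\T}Mf_i$ gives
\begin{equation}
  z^{\T}Mf_i=\sum_{u<v}M_{uv}\bigl(\varphi_i(v)-\varphi_i(u)\bigr)
  \bigl(z_uh_i(v)-z_vh_i(u)\bigr).
  \label{eq:commutator}
\end{equation}
Each $f_i$ vanishes on $S$, and $\|\eta_v\|_2\leq1$ for all $v$ by
Lemma~\ref{lem:max}. Taking $z=f_i$, we find
\[
  U_{ii}=-\sum_{u<v}M_{uv}h_i(u)h_i(v)\bigl(\varphi_i(u)-\varphi_i(v)\bigr)^2\leq1.
\]
Hence $\tr U\leq|S|$.

Return to a general $z$ vanishing on $S$. For each pair $u<v$, abbreviate
\[
  w=w_{uv},\quad a=z_u,\quad b=\sigma_{uv}z_v,\quad
  x=\eta_u,\quad y=\sigma_{uv}\eta_v.
\]
The sums below run over these pairs. Applying Cauchy--Schwarz to
\eqref{eq:commutator} and summing over $i$ gives
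\begin{equation}
  \|F^{\T}Mz\|_2^2\leq\sum w\,\|ay-bx\|_2^2.
  \label{eq:cross}
\end{equation}
We also have $\sum_i(z\circ z\circ h_i)^{\T}Mh_i=0$. Expand this by
\eqref{eq:edges} and discard the nonnegative terms $d_uz_u^2\|\eta_u\|_2^2$ to get
\[
  0\geq\sum w\,(a^2x-b^2y)^{\T}(x-y)
  =\sum w\bigl(\|ax-by\|_2^2-(a-b)^2x^{\T}y\bigr).
\]
Thus $\sum w\|ax-by\|_2^2\leq\sum w(a-b)^2\leq z^{\T}Mz$. Now
\[
  ay-bx=(a-b)(x+y)-(ax-by),\qquad\|x+y\|_2\leq2,
\]
so \eqref{eq:cross} and the triangle inequality give
$\|F^{\T}Mz\|_2^2\leq9z^{\T}Mz$. Taking $z=f_j$ and summing over $j$ shows that
$\|U\|_F^2\leq9\tr U\leq9|S|$. Finally,
\[
  \|F\|_F^2=\tr\bigl(KM^{1/2}FF^{\T}M^{1/2}\bigr)
  \leq\|K\|_F\,\|M^{1/2}FF^{\T}M^{1/2}\|_F=\|K\|_F\|U\|_F.\qedhere
\]
\end{proof}

\begin{theorem}[The best single column]
\label{thm:single}
If $M$ is strictly SDD of order $n$ and $|S|\leq k$, then
\[
  \G(S)\leq\bigl(k+\sqrt3\,k^{3/4}n^{1/4}\bigr)\,g.
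\]
\end{theorem}

\begin{proof}
We build the cutoffs from the columns of $K$. For $i\in S$, put
\[
  p_i=Ke_i/K_{ii},\qquad\varphi_i=\sqrt{K_{ii}}\,(\one-|p_i|),
\]
where the modulus is entrywise. Then $\varphi_i(i)=0$. Since
$\bigl||p_i(u)|-|p_i(v)|\bigr|\leq|p_i(u)-\sigma_{uv}p_i(v)|$,
\[
  \sum_{u<v}w_{uv}\bigl(\varphi_i(u)-\varphi_i(v)\bigr)^2
  \leq K_{ii}\,p_i^{\T}Mp_i=1.
\]
So Lemma~\ref{lem:cutoff} applies. Note that $\G(i)=K_{ii}\|p_i\|_2^2$ and
$\|h_i\|_\infty\leq1$. The decomposition
$\sqrt{K_{ii}}\,h_i=\sqrt{K_{ii}}\,|p_i|\circ h_i+f_i$ therefore gives
$\sqrt{K_{ii}}\,\|h_i\|_2\leq\sqrt g+\|f_i\|_2$. As
$\|Ke_i\|_2\leq\sqrt{K_{ii}g}$, we obtain
\[
  \G(S)=\sum_{i\in S}h_i^{\T}Ke_i
  \leq\sum_{i\in S}\sqrt g\,\bigl(\sqrt g+\|f_i\|_2\bigr)
  \leq kg+\sqrt{kg}\,\|F\|_F.
\]
For every $v$ we have $K_{vv}\leq\G(v)\leq g$, and so
$\|K\|_F^2=\sum_vK_{vv}\G(v)\leq ng^2$. Lemma~\ref{lem:cutoff} now gives
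$\|F\|_F^2\leq3\sqrt{kn}\,g$, which completes the proof.
\end{proof}

For the opposite bound we need a useful pair and no comparably useful column.
The indices added in Lemma~\ref{lem:realise} have large variances, so greedy
would profit by choosing them. Coupling them to one another prevents this.

\begin{proposition}[A hidden pair]
\label{prop:hidden}
For each integer $N\geq1$ there is a positive definite SDD matrix $M_N$ of order
$N+2$ whose inverse has gains
\[
  \G(\{1,2\})>N,\qquad\max_v\G(v)\leq3N^{3/4}.
\]
\end{proposition}

\begin{proof}
Put $V=N^{1/4}$. In variables $x_1,x_2$ and $y\in\R^N$, with mean $\bar y$, let
$M_N$ have the quadratic form
\[
  \frac{(x_1-x_2)^2}4
  +\frac1{2V^5}\sum_v\bigl[(y_v-x_1)^2+(y_v+x_2)^2\bigr]
  +\Bigl(\frac1{V^3}-\frac1{V^5}\Bigr)\sum_v(y_v-\bar y)^2.
\]
The last sum equals $N^{-1}\sum_{v<v'}(y_v-y_{v'})^2$. The form is thus of type
\eqref{eq:edges}, and $M_N$ is SDD. With $u=(x_1-x_2)/2$ and $p=(x_1+x_2)/2$, it
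becomes
\[
  u^2+\frac{p^2}V+\frac{(\bar y-u)^2}V+\frac1{V^3}\sum_v(y_v-\bar y)^2,
\]
which is positive definite.

View $K=M_N^{-1}$ as the covariance of a Gaussian vector $(x_1,x_2,y)$. Then $u$,
$p$, $\bar y-u$, and $y-\bar y\one$ are independent. The first three have
variances $1$, $V$, and $V$. Writing $J=\one\one^{\T}$, we read off
\[
  K=\begin{bmatrix}
  V+1&V-1&\one^{\T}\\
  V-1&V+1&-\one^{\T}\\
  \one&-\one&(V+1)J+V^3(I-J/N)
  \end{bmatrix}.
\]
Observing $x_1$ and $x_2$ lowers the variance of each $y_v$ by $\Var u=1$, so
$\G(\{1,2\})=N+2V+2$. For single columns, $V\geq1$ gives
\[
  \G(1)=\G(2)=\frac{V^4+2V^2+2}{V+1}\leq3V^3
\]
and, for each remaining index $v$,
\[
  \G(v)=\frac{2+V^4(V+1)^2+V^6-V^2}{V^3+V+1-1/V}
  \leq\frac{3V^4(V^2+1)}{V^3+V}=3V^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
We start with the lower bound. Put $\Lambda=k+\sqrt3\,k^{3/4}n^{1/4}$, let $S_*$
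be optimal, and let $A$ be the current greedy set. Apply
Theorem~\ref{thm:single} to $M[A^{\mathsf c}]$ and $S_*\setminus A$. The next
column gains at least $(\OPT_k-\G(A))/\Lambda$. Since $1-e^{-x}\geq x/(1+x)$ for
$x\geq0$,
\[
  \frac{\G(A_k)}{\OPT_k}\geq1-e^{-k/\Lambda}
  \geq\frac1{2+\sqrt3\,(n/k)^{1/4}}\geq\frac14\Bigl(\frac kn\Bigr)^{1/4}.
\]

The upper bound is trivial for $n<5k$. Otherwise, put
\[
  q=\lfloor k/2\rfloor\geq\frac k3,\qquad
  N=\Bigl\lfloor\frac{n-k}q\Bigr\rfloor-2\geq\frac{2n}k-5\geq\frac nk,\qquad
  \tau=\frac{10}3N^{3/4}.
\]
Take the direct sum of $q$ copies of $M_N$ and $\tau^{-1}I$, where the last block
has order $n-q(N+2)\geq k$. Add $\varepsilon I$ to make the matrix strictly SDD.
For small $\varepsilon>0$, each hidden pair still has gain greater than $N$. Each
isolated index has gain at most $\tau$, but strictly more than any column of the
other blocks. Selecting it changes no other gain. Greedy therefore takes $k$
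isolated indices, whereas the $q$ hidden pairs fit within the budget. Hence
\[
  \frac{\G(A_k)}{\OPT_k}\leq\frac{k\tau}{qN}\leq10N^{-1/4}
  \leq10\Bigl(\frac kn\Bigr)^{1/4}.\qedhere
\]
\end{proof}

\section{A conditional limit on efficient selection}
\label{sec:hardness}

We finish by asking whether another algorithm could restore the SDDM factor
$1-1/e$ within the budget $k$. We use the Small-Set Expansion Hypothesis
\cite{RS,RST} in its regular-graph form. It asserts that for every $\alpha>0$
there is $\delta>0$ for which the following problem is NP-hard. Given the
symmetric, rational transition matrix $P$ of a regular graph on $p$ vertices,
with $k=\delta p$, distinguish between these cases:
\begin{enumerate}[label=(\roman*)]
\item some $k$-set $R$ has $\one_R^{\T}P\one_R\geq(1-\alpha)k$;
\item every $k$-set $R$ has $\one_R^{\T}P\one_R\leq\alpha k$.
\end{enumerate}
The hypothesis has been applied to general sparse least squares in \cite{LMW}.

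\begin{proposition}[Hardness beyond one half]
\label{prop:hard}
Under this hypothesis, for each fixed $\varepsilon>0$ it is NP-hard to find at
most $k$ columns with gain at least $(1/2+\varepsilon)\OPT_k$ for matrices
\eqref{eq:MK}.
\end{proposition}

\begin{proof}
We first create a gap for one target variable and then make that variable
dominate the trace. Fix a rational $\theta\in(0,1)$ and take
$\alpha=(1-\theta)^2$. Put
\[
  Q=I+\theta P,\qquad B=Q^{-1},\qquad \Phi(R)=\one^{\T}B[R]^{-1}\one.
\]
In case (ii), $B[R]^{-1}\preceq Q[R]$ gives $\Phi(R)\leq(1+\alpha)k$ whenever
$|R|\leq k$. For case (i), note that
\[
  \frac1{1+\theta t}\leq\frac1{1+\theta}+\frac{1-t}{1-\theta},\qquad|t|\leq1.
\]
Applying this to $P$ and using Cauchy--Schwarz, we see that the set in (i) has
\[
  \Phi(R)\geq\frac{k^2}{\one_R^{\T}B\one_R}\geq\frac k{(1+\theta)^{-1}+1-\theta}.
\]
The ratio of the two bounds tends to $1/2$ as $\theta\to1$.

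Now put $N=p^8$ and $h=\one/(2p)$. Let $X$ be Gaussian with covariance $B$, and
define
\[
  Z=h^{\T}X+\zeta,\qquad Y_v=Z+\xi_v\quad(1\leq v\leq N),
\]
with independent Gaussian noises of variances $\Var\zeta=1$ and
$\Var\xi_v=p^4$. The matrix $\Omega=(\one\one^{\T}+p^4I)^{-1}$ has negative
off-diagonal entries and row sums $\omega=1/(N+p^4)$. The inverse covariance of
$(X,Y)$ is
\[
  M=\begin{bmatrix}
  Q+N\omega hh^{\T}&-\omega h\one^{\T}\\
  -\omega\one h^{\T}&\Omega
  \end{bmatrix}.
\]
Each lower row has dominance margin $\omega/2$, and each upper row has margin at
least $1-\theta-3/(4p)$. So $M$ is strictly SDD for large $p$, and it can be
constructed in polynomial time.

Select $X_R$ and $Y_U$ with $|R|+|U|\leq k\leq p$. The gain is the total reduction
in variance. The coordinates of $X$ and the selected coordinates of $Y$
contribute $O_\theta(p^5)$. Every other $Y_v$ contributes the reduction in the
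variance of $Z$. Since $Bh=\one/(2p(1+\theta))$, observing $X_R$ lowers that
variance by $\Phi(R)/(4p^2(1+\theta)^2)$. Since $\Var Z\leq2$, observing $Y_U$
lowers it by at most a further $4|U|/p^4$. Therefore
\[
  \G(R\cup U)=\frac{p^6}{4(1+\theta)^2}\,\Phi(R)+O_\theta(p^5).
\]
For $\theta$ close to one and $p$ large, a $(1/2+\varepsilon)$-approximation
distinguishes (i) from (ii).
\end{proof}

\section{Discussion}
\label{sec:discussion}

Diagonal dominance limits the failure of diminishing returns in two ways. The
maximum principle bounds the rows of $H$, and this fixes the exact loss for
single columns. The Schur complement splits into terms on at most two indices,
and this gives a loss independent of the dimension once pairs are allowed.
Ordinary greedy selection can miss those pairs, at a cost of order
$(n/k)^{1/4}$.

Our guarantees concern the gain, as in the classical SDDM result, and do not
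bound the ratio of residual errors. Two questions about the gain remain. The
first is whether the factor $1-e^{-1/2}\approx0.393$ can be raised to the
conditional limit $1/2$. Proposition~\ref{prop:pairs-sharp} suggests that larger
batches alone will not achieve this. The second is whether $(n/k)^{1/4}r(n,k)$
converges as $n/k\to\infty$ for fixed $k$, and to what value.

\end{document}
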